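# The lifetime of the Langevin picture of natural policy gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradient has been described by a Langevin equation in which the learning rate acts as a temperature. We determine how long this description holds for the $p$-dimensional $K$-armed bandit, with $p$ and $K$ fixed and Gaussian reward noise of constant variance. The mean rewards and the learning rate are of order $\varepsilon\to0$, and the baseline is constant up to $O(\varepsilon)$. The policy has the predicted Gibbs law for $\varepsilon^{-2}\ll t\ll\varepsilon^{-2}\log(1/\varepsilon)$. On the scale $\varepsilon^{-2}\log(1/\varepsilon)$ we find its exact limit law, for every continuous positive schedule on that scale. There are three different limits, selected by the baseline, although the limiting Langevin equation is the same. With the value baseline the policy freezes through a sequence of fair coin tosses, and the limiting frozen policy can be worse than a blind guess. At low temperature it equals a unique global optimum with probability tending to $2^{-p(K-1)}$. For $p=1$, $K\ge3$ and unequal mean rewards, it earns strictly less than the uniform policy under every such schedule that leads to freezing.

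## Introduction

A noisy optimizer whose equilibrium is a Gibbs measure can be annealed: if it is cooled slowly enough, it finds the global optimum [1, 2]. Fabbricatore and Palyulin [3] proposed to view natural policy gradient (NPG) [4] in this way. Expanding the update to second order, they obtained a Langevin equation resembling Kimura's model of population genetics [5], with a mutation term that repels the policy from pure strategies. They interpreted a learning-rate schedule as annealing. Annealing takes a long time, so the value of this picture depends on how long it remains true.

Earlier work does not settle this. Chung et al. [6] and Mei et al. [7] showed that NPG with a low baseline can commit to a wrong action with positive probability. Mei et al. [8] showed that the value baseline restores convergence if the rewards are noise-free, or if the step size uses the true advantage of the sampled action. Weak-signal diffusion limits of bandit algorithms [9, 10] concern horizons of order $\varepsilon^{-2}$. The long-time analyses of Lattimore [11] and of Jia and Ouyang [12] treat the plain softmax gradient, whose update has no singularity at rare actions. Closest in spirit is the work of Riou and Honda [13], who found a jump-process limit created by importance weighting, for two-armed Tsallis-INF with a fixed gap. For the Wright–Fisher chain itself, with mutation and without selection, the diffusion approximation is uniform in time [14].

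In this Letter we prove that, for weak signals, the Langevin picture outlasts the usual horizon by a logarithmic factor. We show that this factor cannot be improved unless the baseline is optimistic, and we compute what happens when it runs out.

## The weak-signal framework

We use the $p$-dimensional $K$-armed bandit of [3], with $p\ge1$ and $K\ge2$ fixed. At step $t$, each component $i$ independently draws an action $A_i$ from $\pi_{ia}=e^{\theta_{ia}}/\sum_be^{\theta_{ib}}$. The common reward is

$$R_t=\varepsilon\,r(A_1,\dots,A_p)+\sigma\xi_t .$$

Here $r$ is any fixed array, $\sigma>0$, and the $\xi_t$ are independent standard Gaussians. The initial logits are arbitrary but do not depend on $\varepsilon$. The NPG update is

$$\theta_{ia}(t+1)=\theta_{ia}(t)+\alpha_t\,(R_t-h_t)\,\frac{\mathbf 1\{A_i=a\}}{\pi_{ia}(t)}. \tag{1}$$

The baseline $h_t$ may be any function of the past with $|h_t-h|\le C_0\varepsilon$, for constants $h$ and $C_0$. We call it *pessimistic* if $h<0$, *centered* if $h=0$, and *optimistic* if $h>0$. Both $h_t=0$ and the value baseline, which is the mean reward of the current policy, are centered. We choose the unit of reward so that $\sigma^2+h^2=1$.

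Selection, mutation and random drift have comparable strength when $\alpha_t$ is of order $\varepsilon$. We therefore fix a continuous function $g:[0,\infty)\to(0,\infty)$ and set

$$L=\log(1/\varepsilon),\qquad N=L/\varepsilon^2,\qquad \alpha_t=\varepsilon\,g(t/N). \tag{2}$$

These assumptions hold throughout. We write $J(x)=\sum_Ar(A)\prod_ix_{iA_i}$ and $J_{ia}=\partial J/\partial x_{ia}$.

## Diffusion approximation and its lifetime

A *face* $F=S_1\times\dots\times S_p$ is a choice of nonempty action sets, of sizes $k_i$. We identify it with the set of policies supported on it. The full face is $F_0$, and a *vertex* is a face with all $k_i=1$.

In the time $\varepsilon^2t$, the Langevin equation restricted to $F$ has the generator

$$\mathcal L=\sum_{i,a}\Big[g\,x_{ia}(J_{ia}-J)+\frac{g^2}{2}(1-k_ix_{ia})\Big]\partial_{ia}+\frac{g^2}{2}\sum_{i,a,b}x_{ia}(\delta_{ab}-x_{ib})\,\partial_{ia}\partial_{ib}, \tag{3}$$

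with $a,b\in S_i$. For two arms, these are the weak-signal limits of the coefficients in [3]. The general form is derived in Lemma 1 below. It does not depend on $h$. Its equilibrium is Wright's distribution [15],

$$\mu_{F,g}(dx)=\frac{e^{2J(x)/g}}{Z_F}\,dx,\qquad Z_F=\int_Fe^{2J/g}\,dx. \tag{4}$$

Here $dx$ is Lebesgue measure in $k_i-1$ coordinates of each component, and a unit mass when $k_i=1$. Thus the mean reward $\varepsilon J$ is sampled at temperature $\alpha_t/2$.

The scale $N$ can be guessed as follows. Near $x_{ia}=0$, the variable $\sqrt{x_{ia}}$ behaves like the modulus of a planar Brownian motion. It never reaches zero, but it finds a small disc in a logarithmic time [16]. Once $x_{ia}$ is close to $\varepsilon$, a single step of (1) is no longer small. We call this event a *crisis* of the action $(i,a)$.

To state the result, we define a Markov chain $(F_s)_{s\ge0}$ on faces, started at $F_0$. At time $s$, with $g=g(s)$, each action $(i,a)$ of the current face with $k_i\ge2$ has a crisis at rate

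$$\lambda_{ia}=\frac{g^2}{2}\,\frac{Z_{F\setminus(i,a)}}{Z_F}=\frac{g^2(k_i-1)}{2}+g\,\mu_{F,g}(J-J_{ia}). \tag{5}$$

The second equality is proved in Appendix I. For $k_i=1$ the last expression vanishes, and we set $\lambda_{ia}=0$. A crisis has the following outcome probabilities.

| Baseline | Extinction: $S_i\to S_i\setminus\{a\}$ | Recovery: no change | Takeover: $S_i\to\{a\}$ |
|---|---|---|---|
| $h<0$ | $1$ | $0$ | $0$ |
| $h=0$ | $1/2$ | $0$ | $1/2$ |
| $h>0$ | $0$ | $1$ | $0$ |

**Theorem 1.** *Let $\varepsilon\to0$ with $\varepsilon^2t\to\infty$ and $t/N\to s\in[0,\infty)$. Then the law of the policy $\pi(t)$ converges weakly to*

$$\sum_F\mathbb P(F_s=F)\,\mu_{F,g(s)}. \tag{6}$$

The proof is in the Supplementary material. In the same limit, the Langevin equation gives $\mu_{F_0,g(s)}$. Its prediction is therefore correct for all three baselines when $s=0$, and for all finite $s$ when $h>0$. For $h\le0$ it is wrong at every $s>0$, because (6) puts mass on the boundary. The failure becomes complete at a rate that is uniform over landscapes.

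**Corollary.** *If $h\le0$, then for every $r$ and $K$,*

$$\mathbb P(F_s\text{ is not a vertex})\le3p\,\exp\Big(-\int_0^sg(u)^2\,du\Big). \tag{7}$$

Since $\int_0^sg^2\sim L^{-1}\sum_{t<sN}\alpha_t^2$, such a run can spend only a total $\sum_t\alpha_t^2$ of order $\log(1/\varepsilon)$ before it freezes.

## Annealing the $p$-dimensional $K$-armed bandit

Suppose that $h\le0$ and $\int_0^\infty g^2=\infty$. This includes constant temperature and logarithmic cooling. By (7), the chain ends at a vertex $A^\infty$. Its law is the limit of the law of $\pi(\lfloor sN\rfloor)$ when first $\varepsilon\to0$ and then $s\to\infty$.

**Theorem 2.** *Under these assumptions, the following hold.*

*(a) If $h=0$ and $K=2$, then $A^\infty$ is uniform on $\{1,2\}^p$, for every $r$ and $g$.*

*(b) If $h=0$, $p=1$, $K\ge3$ and $r$ is not constant, then $\mathbb E\,r(A^\infty)<\frac1K\sum_ar(a)$ for every $g$.*

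*(c) Let $r$ have a unique maximizer $A^*$, and let $g$ be constant. Then*

$$\lim_{g\to0}\mathbb P(A^\infty=A^*)=\begin{cases}2^{-p(K-1)},&h=0,\\ 1,&h<0.\end{cases}$$

*(d) Let $h=0$, $p=1$ and $g$ be constant. Suppose that $j<K$ arms have $r=0$ and the others have $r=1$. Then $\mathbb P(r(A^\infty)=0)\to1-2^{-j}$ as $g\to0$.*

The proof is in Appendix II, and the mechanism is visible in (5). Selection drives bad actions to the boundary first. With a centered baseline, every action that arrives there has an even chance of taking over.

For example, take $1000$ arms, of which $10$ are bad. A blind guess picks a bad arm with probability $0.01$. In the limit of part (d), NPG with the exact value baseline freezes on a bad arm with probability $1023/1024$.

## Discussion

For weak signals, the temperature picture of [3] is correct in the window $\varepsilon^{-2}\ll t\ll N$. There, a small constant $g$ concentrates the policy near the global maxima of any fixed landscape. With a centered baseline, running longer loses this information. The limiting drift and diffusion coefficients cannot reveal the loss, since they agree in all three rows of the table.

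Part (c) also reverses the ranking of baselines known for noise-free rewards [6–8]. In our regime any fixed pessimistic offset succeeds at low temperature, while the value baseline fails.

We make no claim about $t\gg N$, unequal variances, learning rates that depend on the observations, or the large-$K$ calculation in [3]. In particular, "frozen" refers to the scale $N$, and the full lifetime of the Langevin picture for $h>0$ remains open. Some of our error bounds decay only as a power of $\log\log(1/\varepsilon)$, so the limits may be approached very slowly.

## Appendix I: Crisis rates and the freezing time

Equation (3) gives $\mathcal L\log x_{ia}=-\phi_{ia}$, where

$$\phi_{ia}=\frac{g^2(k_i-1)}{2}+g\,(J-J_{ia}).$$

Let $k_i\ge2$. On the $i$-th simplex, the vector field $(x_i-e_a)e^{2J/g}$ has divergence $(2/g^2)\phi_{ia}e^{2J/g}$. It is tangent to every facet except $x_{ia}=0$, through which its outward flux density is $e^{2J/g}$. The divergence theorem gives $\mu_{F,g}(\phi_{ia})=g^2Z_{F\setminus(i,a)}/(2Z_F)$, which is (5).

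Given the other components, the flat average of $J$ over $x_i$ is $k_i^{-1}\sum_aJ_{ia}$. Weighting by $e^{2J/g}$ cannot decrease this average. Summing (5) therefore yields

$$\sum_{a\in S_i}\lambda_{ia}\ge g^2\binom{k_i}{2}.$$

These are the rates of Kingman's coalescent, and we use his test function $(k-1)/(k+1)$ [17]. For $h\le0$, a crisis in component $i$ lowers it by at least $2/(k_i(k_i+1))$. Its drift is thus at most $-g^2$ times its value, and its expectation is at most $\exp(-\int_0^sg^2)$. It is at least $1/3$ when $k_i\ge2$. Markov's inequality and a sum over $i$ prove (7). ∎

## Appendix II: The law of the frozen policy

(a) For each vertex $A$, the quantity $\mathbf 1\{A\in F_s\}/\prod_ik_i$ is a martingale, because a crisis doubles it or sends it to zero with equal probabilities. It starts at $2^{-p}$ and ends at $\mathbf 1\{A^\infty=A\}$.

(b) Let $\bar r$ be the average of $r$ over the $k\ge2$ remaining arms. A crisis of $a$ changes it in expectation by

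$$\frac12\big(r(a)-\bar r\big)+\frac12\,\frac{\bar r-r(a)}{k-1}=\frac{k-2}{2(k-1)}\big(r(a)-\bar r\big).$$

By (5), $\lambda_a+g\,r(a)$ does not depend on $a$. Hence the drift of $\bar r$ is

$$-g\,\frac{k-2}{2(k-1)}\sum_a\big(r(a)-\bar r\big)^2 .$$

This is never positive, and it is strictly negative on $F_0$.

(c) On a face containing $A^*$, the measure $\mu_{F,g}$ concentrates at $A^*$ as $g\to0$. Thus $\lambda_{ia}/g\to r(A^*)-r(a,A^*_{-i})$, which vanishes exactly when $a=A_i^*$. With probability tending to one, every crisis then strikes an action outside $A^*$ for as long as $A^*$ survives. There are $p(K-1)$ such actions, and $A^*$ survives exactly when all of them go extinct.

(d) While both kinds of arm remain, $\lambda_a/g$ tends to $1$ for bad arms and to $0$ for good ones. In the limit, a good arm wins exactly when all $j$ bad arms go extinct. ∎

---

# Supplementary material: proof of Theorem 1

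We follow the algorithm on one face until a crisis occurs, resolve the crisis, and repeat.

All times are at most $\bar sN$, where $\bar s=s+1$. The positive constants $c,C$ may change from line to line. They depend only on the fixed data, on $\bar s$, and on the exponent $q$ introduced below. "With high probability" (w.h.p.) means with probability tending to one as $\varepsilon\to0$. We write $\Delta$ for a one-step increment, $\mathbb E_t$ for expectation given the past, and

$$W_t=R_t-h_t,\qquad m=(\log L)^{1/4}.$$

**From now on we add $\alpha_th$ to every logit at every step.** This does not change the policy.

For a face $F$ and $a\in S_i$, put

$$\Lambda_i=\log\sum_{b\in S_i}e^{\theta_{ib}},\qquad x_{ia}=e^{\theta_{ia}-\Lambda_i},\qquad D=\min_i\min_{b\notin S_i}(\Lambda_i-\theta_{ib}),$$

with $D=\infty$ on $F_0$. For $q\ge1$, call a state *$(F,q)$-settled* if $\min x\ge L^{-q}$ and $D\ge mL/q$. When $h>0$ we consider only $F=F_0$. Hence a logit outside $F$ never increases unless its action is drawn.

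In Lemmas 1–4 the algorithm starts at a time $t_0$, with $t_0/N\to s_0\le s$, from any $\varepsilon$-dependent $(F,q)$-settled state and with any admissible baseline. Let $\tau$ be the first time at which $\min x<\varepsilon L$ or $D<4L$.

## The waiting time for a crisis

### Drift and diffusion coefficients

**Lemma 1.** *For $t<\tau$ and $f\in C^3(F)$, with $g=g(t/N)$,*

$$\mathbb E_t\Delta f(x)=\varepsilon^2\mathcal Lf(x)+O\big(\varepsilon^2|\nabla f(x)|/L+\varepsilon^3\|f\|_{C^3}\big), \tag{S1}$$

$$\mathbb E_t\Delta\log x_{ia}=-\varepsilon^2\phi_{ia}(x)+O(\varepsilon^2/L). \tag{S2}$$

*Moreover, $\mathbb E_t\Delta\Lambda_i$ and $\mathbb E_t(\Delta\Lambda_i)^2$ are $O(\varepsilon^2)$.*

*Proof.* The actions outside $F$ have total probability $O(\varepsilon^4)$. If $A_i=a\in S_i$, then apart from the common shift, $\theta_{ia}$ gains $Y_i/x_{ia}$, where $Y_i=\alpha_tW_t(1+O(\varepsilon^4))$. Thus for all $b\in S_i$,

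$$|\Delta\log x_{ib}|\le|Y_i|/x_{ia}\le C(1+|\xi_t|)/L. \tag{S3}$$

If $A_i\notin S_i$, then $x_i$ does not move. The event $A\notin F$ therefore contributes a negligible $O(\varepsilon^4)$ to every moment below. On its complement, $A$ has law $\prod_ix_i$.

For $A_i=a$ we have exactly $\Delta\Lambda_i=\alpha_th+\psi_i$ and $\Delta x_i=\chi_i(e_a-x_i)$. Here $\psi_i$ and $\chi_i$ are the values at $y=Y_i$ of

$$\psi(y)=\log\big(1-x_{ia}+x_{ia}e^{y/x_{ia}}\big),\qquad\chi(y)=1-e^{-\psi(y)}.$$

At $0$ both functions vanish and have slope $1$, while $\psi''(0)=1/x_{ia}-1$ and $\chi''(0)=1/x_{ia}-2$. For $j=1,2,3$, their $j$-th derivatives are $O(x_{ia}^{1-j}e^{C|y|/x_{ia}})$. By (S3), the exponential factor has bounded moments of all orders. Since $\mathbb E_t[W_t^2|A]=1+O(\varepsilon)$, Taylor's formula gives

$$\mathbb E_t[\psi_i|A]=\alpha_t\big(\varepsilon r(A)-h_t\big)+\frac{\alpha_t^2}{2}\Big(\frac1{x_{ia}}-1\Big)+O\Big(\frac{\varepsilon^3}{x_{ia}^2}\Big),$$

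and the same for $\chi_i$ with $1/x_{ia}-2$. It also gives

$$\mathbb E_t[\chi_i\chi_j|A]=\alpha_t^2+O\Big(\frac{\varepsilon^3}{x_{iA_i}}+\frac{\varepsilon^3}{x_{jA_j}}\Big),\qquad\mathbb E_t[|\chi_i|^3|A]=O(\varepsilon^3),\qquad\mathbb E_t[\psi_i^2|A]=O(\varepsilon^2).$$

Average over $A$, using $\sum_ax_{ia}(e_a-x_i)=0$ and $x_{ia}\ge\varepsilon L$. The mean of $\Delta x$ is $\varepsilon^2$ times the drift in (3), up to $O(\varepsilon^2/L)$. Its second moments are $\alpha_t^2\delta_{ij}x_{ia}(\delta_{ab}-x_{ib})+O(\varepsilon^3)$, and its third absolute moment is $O(\varepsilon^3)$. This proves (S1). The remaining claims follow from the bound on $\psi_i^2$ and from

$$\mathbb E_t\Delta\Lambda_i=\alpha_t(h-h_t)+\varepsilon^2\big[gJ+g^2(k_i-1)/2\big]+O(\varepsilon^2/L),$$

$$\mathbb E_t\Delta\theta_{ia}=\alpha_t(h-h_t)+\varepsilon^2gJ_{ia}+O(\varepsilon^4).\qquad∎$$

### Crises involve one action

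**Lemma 2.** *W.h.p., either $\tau>\bar sN$, or the following holds at time $\tau$:*

$$D\ge\frac{mL}{2q},\quad\text{one action }I\text{ has }x_I\in[\varepsilon,\varepsilon L],\quad\text{and all others in }F\text{ have }x\ge L^{-q-3}. \tag{S4}$$

*Proof.* We work up to time $\tau\wedge\bar sN$. An outside action is drawn with probability $O(N\varepsilon^4)$. By Lemma 1 and Doob's inequality, the largest displacement of $\Lambda_i$ has expectation $O(L)$. As $m\to\infty$, w.h.p. $D\ge mL/(2q)$ throughout. Also $\mathbb E\max_t|\xi_t|=O(\sqrt L)$, so by (S3), w.h.p. no step changes any $\log x_{ia}$ by more than $1$.

It remains to exclude two small coordinates. Let $y$ be the sum of two distinct coordinates of $x$. Put $\delta=2L^{-q-3}$ and $U=(y+\delta)^{-1/2}$. Under (3), the drift of $y$ is at least $g^2-Cy$ and its variance rate is at most $g^2y$. Hence

$$\mathcal LU\le-\tfrac12(g^2-Cy)U^3+\tfrac38g^2yU^5\le-\tfrac18g^2U^3+CU.$$

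The error in (S1) is $O(\varepsilon^2U^3/L+\varepsilon^3\delta^{-7/2})$, so $\mathbb E_t\Delta U\le C\varepsilon^2$. By optional stopping, $y$ falls to $\delta$ or below with probability at most $\sqrt{2\delta}\,(L^{q/2}+CL)\to0$. ∎

### Equilibrium on a face

**Lemma 3.** *Let $\varepsilon^2(t-t_0)\to\infty$ and $t/N\to s'<\bar s$, and write $\mu=\mu_{F,g(s')}$. For every continuous $f$,*

$$\mathbb E[f(x_t);\tau>t]=\mu(f)\,\mathbb P(\tau>t)+o(1).$$

*Proof.* Fix $g=g(s')$. We use the classical lift of Wright–Fisher diffusions to spheres (see [18]). Write $x_{ia}=|w_{ia}|^2$, with $w_i$ on the unit sphere of $\mathbb C^{k_i}$. On that sphere,

$$\nabla^2x_{ia}=4(1-k_ix_{ia}),\qquad\nabla x_{ia}\cdot\nabla x_{ib}=4x_{ia}(\delta_{ab}-x_{ib}).$$

So $\mathcal L$ is the restriction of $\frac{g^2}{8}\nabla^2+\frac g4\nabla J\cdot\nabla$ to functions of $x$. This operator is smooth and elliptic on a compact connected manifold, and it commutes with rotations of the phases. Its invariant density is proportional to $e^{2J/g}$ and projects to $\mu$. Consequently its semigroup $P_u$ preserves smoothness, and $P_uf\to\mu(f)$ uniformly.

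It suffices to treat polynomials $f\ge0$. Given $\eta>0$, choose $B$ with $|P_Bf-\mu(f)|\le\eta$. Approximate $(u,w)\mapsto P_{B-u}f(w)$ in $C^2$ by a polynomial, and average over the phases. This gives a polynomial $Q(u,x)$ such that, on $[0,B]\times F$,

$$|Q-P_{B-u}f|\le\eta,\qquad|(\partial_u+\mathcal L)Q|\le\eta/B.$$

Let $t'=t-\lfloor B/\varepsilon^2\rfloor$. On $\{\tau>t'\}$, apply (S1) to $Q$ between $t'$ and $t\wedge\tau$. Since $Q\ge-\eta$, we obtain

$$\mathbb E[f(x_t);\tau>t]\le\mu(f)\,\mathbb P(\tau>t')+4\eta+o(1). \tag{S5}$$

As $\eta$ is arbitrary, $\limsup\mathbb E[f(x_t);\tau>t]\le\mu(f)$ for all continuous $f\ge0$. It follows that

$$\limsup\mathbb P(\tau>t,\ \min x_t\le\delta)\le\mu(\min x\le\delta), \tag{S6}$$

and the right side tends to $0$ with $\delta$.

Estimate (S6) also applies at time $t'$. From a state with $\min x>\delta$, apply (S2) to $-\sum\log x_{ia}\ge0$. It shows that a coordinate falls below $\varepsilon L$ by time $t\wedge\tau$ with probability at most $C(B+\log(1/\delta))/L$. Together with Lemma 2, this gives $\mathbb P(t'<\tau\le t)\to0$. We may thus replace $t'$ by $t$ in (S5). Applying the result to $f$ and to $\max f-f$ finishes the proof. ∎

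Itô's formula applied to the same $Q$ shows that the Langevin process on $F_0$, run with schedule (2), has the limit law $\mu_{F_0,g(s)}$ stated after Theorem 1.

### The rates

Let $\lambda=\sum_{i,a}\lambda_{ia}$ and $G(u)=\exp(-\int_{s_0}^u\lambda)$. Let $I$ be an action with the smallest $x$ at time $\tau$.

**Lemma 4.** *For $s_0<s'<\bar s$,*

$$\mathbb P\big(\tau\le s'N,\ I=(i,a)\big)\to\int_{s_0}^{s'}\lambda_{ia}(u)\,G(u)\,du.$$

*Proof.* We use the log-policy, the test function of the regret calculation in [3], in an averaging argument of the kind found in [19]. Consider $-L^{-1}\log x_{ia}$ at time $\tau\wedge\lfloor s'N\rfloor$. By Lemma 2 and (S6), its difference from $\mathbf 1\{\tau\le s'N,\,I=(i,a)\}$ tends to zero in probability. It is uniformly integrable by (S3), and its initial value is $O(\log L/L)$. Summing (S2), and then using Lemma 3 and dominated convergence, we get

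$$\begin{aligned}\mathbb P\big(\tau\le s'N,\ I=(i,a)\big)&=\frac1N\sum_{t_0\le t<s'N}\mathbb E[\phi_{ia}(x_t);\tau>t]+o(1)\\&=\int_{s_0}^{s'}\lambda_{ia}(u)\,\mathbb P(\tau>uN)\,du+o(1).\end{aligned}$$

Now sum over the actions. Every subsequential limit $\tilde G$ of the monotone functions $u\mapsto\mathbb P(\tau>uN)$ satisfies $1-\tilde G(s')=\int_{s_0}^{s'}\lambda\tilde G$. Hence $\tilde G=G$, and the claim follows. ∎

## The outcome of a crisis

Put $n=\lceil\varepsilon^{-2}L^{-q-4}\rceil$.

**Lemma 5.** *Start from a state satisfying (S4), with $I=(i,a)$. There is a stopping time, at most $2n$ steps later, at which w.h.p. the state is $(F',2q+8)$-settled for a face $F'$ obtained by extinction, recovery or takeover of $(i,a)$. The probabilities of these outcomes converge to those in the table, uniformly over starting states, starting times and admissible baselines.*

### Reduction to one logit

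Restart the clock at zero. Given the past and $A$, the variable $W_t$ is Gaussian with variance $\sigma^2$ and mean $-h+O(\varepsilon)$. Replacing this mean by $-h$ for $2n$ steps costs $O(n\varepsilon^2)\to0$ in relative entropy. By Pinsker's inequality, we may assume that each $W_t$ is $\mathcal N(-h,\sigma^2)$, independently of the past and of $A$. Every logit increment then has conditional mean zero.

Define

$$X_t=\theta_{ia}(t)-\log\sum_{b\in S_i\setminus\{a\}}e^{\theta_{ib}(0)}+L,\qquad H=L-(q+7)\log L.$$

Then $0\le X_0\le\log L+1$. Let $\kappa$ be the first time by which an outside action has been drawn, or another logit in $F$ has moved more than $1$ from its initial value. Let $\omega$ be the minimum of $\kappa$, $2n$, and the first time $X\ge H$.

Before $\omega$, outside actions have probability $O(\varepsilon^4)$. The other actions in $F$ have probability at least $cL^{-q-3}$, so their logits have variance $O(\varepsilon^2L^{q+3})$ per step. By Doob's inequality, w.h.p. $\omega<\kappa$.

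From here on, a *draw* means a draw of $(i,a)$. For $t<\omega$, with $v_t=\alpha_t/\pi_{ia}(t)$,

$$\Delta X_t=\alpha_th+v_tW_t\mathbf 1_{\rm draw},\qquad\pi_{ia}(t)\asymp\varepsilon e^{X_t},\qquad v_t\asymp e^{-X_t}, \tag{S7}$$

where $\asymp$ means equality up to constant factors. The conditional variance of $\Delta X_t$ is at least $c\varepsilon e^{-H}\ge cL^3/n$.

Let $\rho$ be the minimum of $\omega$ and the first time $X\le-2mL$. If $\rho<\kappa$, the other logits in $F$ have moved by at most $1$ and the outside logits have not increased. The three events

$$X_\rho\le-2mL,\qquad X_\rho\in[H,H+1],\qquad X_\rho\ge2mL$$

then give a $(F',2q+8)$-settled state, with extinction, recovery and takeover respectively. We now compute their probabilities.

### Descent for $h\le0$

Put $M=\log L-m$. Let $\zeta$ be the minimum of $\omega$, $n$, and the first time $X\le-M$. Let $\Omega$ be the distance from $X_\zeta$ to $[-M,H]$.

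We use two elementary facts about a standard Gaussian $\xi$. Conditionally on $\xi\ge y$, the overshoot $\xi-y$ has bounded second moment, uniformly in $y\ge-1/\sigma$. For $y\ge0$, its density is at most $1+y$.

Before $\zeta$ we have $v_t\le Ce^M$. Given a draw, $\Delta X_t$ is Gaussian with standard deviation $\sigma v_t$ and mean at most $v_t$ in absolute value. Without a draw, $|\Delta X_t|\le1$. Summing the first fact over the possible exit times gives

$$\mathbb E\,\Omega^2\le Ce^{2M}=o(L^2).$$

Optional stopping gives $\mathbb E(X_\zeta+M)=O(\log L)$, so

$$H\,\mathbb P(X_\zeta\ge H)\le O(\log L)+\mathbb E\,\Omega=o(L).$$

Also $(cL^3/n)\,\mathbb E\zeta\le\mathbb E(X_\zeta-X_0)^2\le CL^2$. Hence w.h.p.

$$\zeta<\kappa\wedge n\quad\text{and}\quad-L/4\le X_\zeta\le-M. \tag{S8}$$

### Pessimistic baseline

After $\zeta$, the process $X$ decreases by at least $c\varepsilon$ per step until the next draw. On (S8), that draw occurs before $\omega$ with probability at most

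$$\sum_{j\ge0}C\varepsilon e^{-M-c\varepsilon j}=O(e^{-M}).$$

Since $\varepsilon n\gg mL$, extinction follows w.h.p.

### Centered baseline

Now $\sigma=1$, and $X$ moves only at draws. We first show that w.h.p. the descent overshoots:

$$X_\zeta\le-M-2m=-\log L-m. \tag{S9}$$

The draws before $\zeta$ fall into three classes.

*Draws with $X_t>0$.* Here $v_t\le C$. Such a draw reaches $-M$ with probability at most $e^{-M^2/(2v_t^2)}\le v_t^2e^{-cM^2}$. The sum of $v_t^2$ over all draws before $\zeta$ has expectation $\mathbb E(X_\zeta-X_0)^2\le CL^2=e^{O(M)}$. So w.h.p. no draw of this class reaches $-M$.

*Draws with $X_t\le0$ and $v_t<M^{2/3}$.* By (S7), $X_t\ge-\log M$. Such a draw reaches $-M$ with probability at most $e^{-M^{2/3}/8}$.

We bound the number of these draws. At any level $z\le0$ we have $v_t\ge c(1+|z|)$, so the event $W_t\le-1/c$ sends $X$ to $2z-1$ or lower. This event has a fixed positive probability. If it occurs at $\lceil\log_2(M+1)\rceil$ successive draws made at nonpositive levels, then $X$ reaches $-M$. Splitting the draws at nonpositive levels into blocks of that length shows that their expected number before $\zeta$ is at most $M^C$. So w.h.p. no draw of this class reaches $-M$ either.

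*Draws with $X_t\le0$ and $v_t\ge M^{2/3}$.* Apply the second Gaussian fact with $y=(X_t+M)/v_t\le M^{1/3}$. Given that the draw reaches $-M$, it overshoots by less than $2m$ with probability at most

$$2m(1+y)/v_t\le4mM^{-1/3}\to0.$$

Summing over exit times proves (S9).

On (S8) and (S9), we have $\pi_{ia}\ge c\varepsilon^{5/4}$ until the next draw or $\omega$. So w.h.p. another draw occurs within $n$ steps. Its increment is a centered Gaussian with standard deviation at least $cLe^m$. This increment exceeds $3mL$ with probability $1/2-o(1)$, and it is below $-3mL$ with the same probability. These events give takeover and extinction.

### Optimistic baseline

Now $X$ rises by between $c\varepsilon$ and $C\varepsilon$ at each step without a draw. All counts below refer to times $t<\omega$. Put $\ell=\frac13\log L$ and $\Gamma(z)=\min(z^+,2L)$.

*Occupation times.* At levels $z\le0$, neither $\Gamma(X)$ nor $\Gamma(X)^2$ can decrease. At $z\in[-\ell,0]$, a draw with $v_tW_t\ge2e^{-z}$ has probability at least $c\varepsilon e^z$, and it raises $\Gamma$ to at least $e^{-z}$. Hence $\mathbb E_t\Delta\Gamma\ge c\varepsilon$ there.

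At $z>0$ we have $v_t\le C$, so the cap at $2L$ changes the expected increments by only $O(e^{-cL^2})$. Jensen's inequality gives $\mathbb E_t\Delta(X^+)\ge0$. The inequality $((z+d)^+)^2\ge z^2+2zd+(d^+)^2$ and (S7) give $\mathbb E_t\Delta\big((X^+)^2\big)\ge cL^3/n$. Optional stopping for $\Gamma$ and $\Gamma^2$ now yields

$$\mathbb E\,\#\{t:X_t\in[-\ell,0]\}=O(L/\varepsilon),\qquad\mathbb E\,\#\{t:X_t>0\}=O(n/L). \tag{S10}$$

*Dives.* Call a draw a *dive* if it leaves $X$ below $-\ell$. Along the subsequent rise to $0$, the draw probabilities are each $O(\varepsilon)$ and sum to $O(1)$. So with conditional probability at least $c$, there is no draw until $X$ exceeds $0$ or $\omega$ arrives. These uninterrupted rises are disjoint, and all but at most one spend at least $c\ell/\varepsilon$ steps in $[-\ell,0]$. By (S10), the expected number of dives is $O(L/\ell)$.

*Large jumps.* Call a draw *wild* if $X_t\le-\log L$ or $|v_tW_t|\ge L/4$. At levels $z\ge-\ell$ we have $v_t\le CL^{1/3}$, so the probability of any wild draw there is at most $Cne^{-cL^{4/3}}\to0$.

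Every draw below $-\ell$ is the first draw after a dive. By (S7) and Chebyshev's inequality, a step at level $z$ is a wild draw with probability at most $C\varepsilon\min(e^z,e^{-z}/L^2)$. These bounds sum to $O(1/L)$ along one rise. The probability of any wild draw below $-\ell$ is therefore $O(1/\ell)\to0$.

*Conclusion.* Without wild draws, $X$ stays above $-L$. Each dive then contributes $O(L/\varepsilon)$ steps below $-\ell$, and w.h.p. their total is $o(n)$. Together with (S10), this gives $\omega<2n$ w.h.p. Since also $\omega<\kappa$ w.h.p., the process reaches $H$.

The last step is not wild, so it starts above $L/2$, where $v_t\le C\sqrt\varepsilon$. As $\max_t|W_t|\le L$ w.h.p., it ends in $[H,H+1]$. This is recovery, and Lemma 5 is proved. ∎

## Iteration over crises

Fix a continuous $f$ with $|f|\le1$, and let

$$\Phi_F(u)=\mathbb E\big[\mu_{F_s,g(s)}(f)\,\big|\,F_u=F\big].$$

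This function is continuous in $u\le s$. Let $T_{ia}(F')$ be the outcome probabilities in the table. Conditioning the chain on its first crisis gives

$$\Phi_F(s_0)=G(s)\,\mu_{F,g(s)}(f)+\int_{s_0}^sG(u)\sum_{i,a,F'}\lambda_{ia}(u)\,T_{ia}(F')\,\Phi_{F'}(u)\,du. \tag{S11}$$

Let $\bar\lambda$ bound the total crisis rate over all faces and all times in $[0,\bar s]$. Consider any $F$, any $q$, and any family of $(F,q)$-settled starts with $t_0/N\to s_0$, $t/N\to s$ and $\varepsilon^2(t-t_0)\to\infty$. We claim that for every $j\ge0$,

$$\limsup_{\varepsilon\to0}\big|\mathbb Ef(\pi(t))-\Phi_F(s_0)\big|\le2\,\frac{\big(\bar\lambda(s-s_0)\big)^j}{j!}. \tag{S12}$$

The case $j=0$ is trivial. Assume the claim for $j$. Since it holds for all such families, passing to subsequences shows that it holds uniformly over settled starts at times up to $(s-\eta/2)N$, for each fixed $\eta>0$ and each fixed exponent.

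On $\{\tau>t\}$ we have $\pi(t)=x_t+O(\varepsilon^4)$. By Lemmas 3 and 4, this event contributes the first term of (S11) in the limit. The event $\{(s-\eta)N<\tau\le t\}$ has limiting probability at most $\bar\lambda\eta$.

On $\{\tau\le(s-\eta)N\}$, Lemmas 2 and 5 produce w.h.p. a settled state on a face $F'$ after $o(N)$ further steps. The conditional law of $F'$ is $T_I+o(1)$. Apply the induction hypothesis from that state, and integrate over $(\tau/N,I)$ by Lemma 4. As $\eta\to0$, we recover the integral in (S11) with an error of at most

$$\int_{s_0}^s2\bar\lambda\,\frac{\big(\bar\lambda(s-u)\big)^j}{j!}\,du=2\,\frac{\big(\bar\lambda(s-s_0)\big)^{j+1}}{(j+1)!}.$$

This proves (S12). The initial state is $(F_0,1)$-settled for small $\varepsilon$. Letting $j\to\infty$ gives $\mathbb Ef(\pi(t))\to\Phi_{F_0}(0)$, which is Theorem 1. ∎
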